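# Iteration complexity of adaptive Nesterov momentum for linear ill-posed problems: acceleration and its limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive momentum methods for ill-posed problems choose their coefficients so that the Bregman distance to the solution decreases. We determine how much acceleration this principle permits for linear problems with a Hilbert data space and a strongly convex penalty, when the discrepancy principle stops the iteration. Under a variational source condition with function $\varphi$, put $\mathcal N_\delta=\varphi(\delta)/\delta^2$, the order of the Landweber iteration count. Our upper bounds require a small constant step-size and suitable momentum caps that tend to one. For the quadratic penalty in a Hilbert space, Jin's adaptive Nesterov momentum method then stops after $O(\mathcal N_\delta^{1/2})$ iterations. For general penalties it can need the order $\mathcal N_\delta$, but one additional explicit test reduces the count to $O(\mathcal N_\delta^{2/3})$. Both upper bounds come with the Bregman error $O(\varphi(\delta))$. The exponent $2/3$ is sharp in the worst case: it cannot be improved by any Nesterov or heavy ball iteration with bounded step-sizes, momentum coefficients in $[0,1]$ and the usual sufficient decrease of the Bregman distance.

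Keywords: linear ill-posed problems, adaptive momentum, convex penalty, discrepancy principle, convergence rates, iteration complexity

## 1. Introduction

Large inverse problems are often regularized by stopping a gradient iteration early. The cost is then the number of steps taken before stopping, and momentum is added in order to reduce it. This paper asks how large a reduction can be guaranteed when the momentum is chosen adaptively.

We study the equation
$$Ax=y, \tag{1}$$
where $A$ is a bounded linear operator from a real Banach space $X$ to a real Hilbert space $Y$. Given a strongly convex penalty $\mathcal R$ and an initial guess $\xi_0\in\partial\mathcal R(x_0)$, we look for the solution $x^\dagger$ of (1) that minimizes the Bregman distance $D^{\xi_0}_{\mathcal R}(\cdot,x_0)$. The available data satisfy $\|y^\delta-y\|\le\delta$. For iterates $x_k$, whose dependence on $\delta$ we suppress, we write $r_k=Ax_k-y^\delta$. With $\tau>1$ fixed, the discrepancy principle selects
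$$k_\delta=\min\{k:\|r_k\|\le\tau\delta\}. \tag{2}$$
The smoothness of $x^\dagger$ is measured by a concave function $\varphi$ with
$$D^{\xi_0}_{\mathcal R}(x^\dagger,x_0)-D^{\xi_0}_{\mathcal R}(x,x_0)\le\varphi(\|Ax-y\|),\qquad x\in X, \tag{3}$$
and we set $\mathcal N_\delta:=\varphi(\delta)/\delta^2$.

Iterations of Nesterov type start from $\theta_0=\xi_0$ and read
$$\theta_{k+1}=\xi_k-\alpha_kA^*r_k,\qquad \xi_{k+1}=\theta_{k+1}+\beta_k(\theta_{k+1}-\theta_k),\qquad x_{k+1}=\nabla\mathcal R^*(\xi_{k+1}). \tag{4}$$
Heavy ball iterations start from $\xi_{-1}=\xi_0$ and read
$$\xi_{k+1}=\xi_k-\alpha_kA^*r_k+\beta_k(\xi_k-\xi_{k-1}),\qquad x_{k+1}=\nabla\mathcal R^*(\xi_{k+1}). \tag{5}$$
For $\beta_k=0$ both reduce to the Landweber-type method [12]. For $\varphi$ of power type, that method attains its convergence rate after a number of steps of order $\mathcal N_\delta$ [9].

Jin [10] chooses $\alpha_k$ and $\beta_k$ in (4) by explicit formulas, subject to prescribed caps $\beta_k\le\hat\beta_k$. The formulas ensure that $\Delta_k:=D^{\xi_k}_{\mathcal R}(x^\dagger,x_k)$ satisfies
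$$\Delta_{k+1}\le\Delta_k-c_0\|r_k\|^2,\qquad 0\le k<k_\delta, \tag{6}$$
for some $c_0>0$. He proves the regularization property, also for nonlinear problems, when $\sup_k\hat\beta_k<1$. The same inequality underlies the adaptive heavy ball method [11] and, with $\theta_k$ in place of $\xi_k$, the two-point gradient methods [8, 18]. Computations show large savings [10, 19]. However, (6) alone gives only the Landweber bound $k_\delta=O(\delta^{-2})$. The closest quantitative results that we know are the following.

- For the quadratic penalty and prescribed coefficients, Nesterov's method is order optimal and, for a range of source conditions, needs about the square root of the Landweber count [13–15]. This is classical for the $\nu$-methods and conjugate gradients [4]. These proofs rely on special polynomials, which are not available for the coefficients of [10].
- For general penalties and prescribed coefficients, an *a priori* index of order $\delta^{-1/2}$ gives the error $O(\delta^{1/2})$ under the benchmark source condition [9, theorem 3.8]. This result does not cover the discrepancy principle.
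- A safeguarded Anderson acceleration attains the benchmark rate under the discrepancy principle [6]. Its analysis works with $O(\delta^{-1})$ iterations, which is the Landweber order.

We prove three results. In the first two, the step-size is a constant satisfying (11), and $\kappa>0$ is a sufficiently small number that does not depend on $\delta$ or $\varphi$.

1. Let $X$ be a Hilbert space and $\mathcal R=\frac12\|\cdot\|^2$. With $\hat\beta_k=1-(2+\kappa k)^{-1}$, the method of [10] satisfies $\Delta_{k_\delta}=O(\varphi(\delta))$ and $k_\delta=O(\mathcal N_\delta^{1/2})$. Hölder source conditions of any order $\nu$ are also covered, if $\kappa$ is small in terms of $\nu$ (theorem 4.9).
2. For general $\mathcal R$ that method can need the order $\mathcal N_\delta$ (proposition 5.2). We add one test, which needs no application of $A$ or $A^*$, and take $\hat\beta_k=1-(2+\kappa k)^{-1/2}$. Then $\Delta_{k_\delta}=O(\varphi(\delta))$ and $k_\delta=O(\mathcal N_\delta^{2/3})$. Without any source condition the method converges and $k_\delta=o(\delta^{-4/3})$ (theorem 4.7).
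3. Whenever $\mathcal N_\delta\ge8\tau^2$, there is a problem satisfying (3) on which every iteration (4) or (5) with bounded step-sizes, $\beta_k\in[0,1]$ and property (6) has $k_\delta\ge c\,\mathcal N_\delta^{2/3}$. The problem depends on $\delta$, and the coefficients may be chosen with full knowledge of it (theorem 5.1).

Thus, for bounded step-sizes and momentum at most one, the design principle (6) has the exact worst-case exponent $2/3$. This lies strictly between the exponents of Landweber and Nesterov.

Our test is a look-ahead version of the gradient restart test of O'Donoghue and Candès [16], combined with Jin's computable bound for the effect of noise. For well-posed strongly convex problems, linear convergence of gradient restart is proved in [2]. Prescribed coefficients $1-ck^{-1/2}$ are known to give the rate $k^{-3/2}$ for function values [1]. Here we face two further difficulties. The test may remove the momentum at any time, and the stopping rule depends on the residual, which is the gradient of a dual function that need not be bounded below. Our main tool is an energy estimate built from an average of Moreau envelopes.

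Section 2 contains the assumptions and the dual formulation, and section 3 describes the method. The upper bounds are proved in section 4 and the lower bounds in section 5.

## 2. Preliminaries

For $\xi\in\partial\mathcal R(x)$ we write $D^\xi_{\mathcal R}(\bar x,x)=\mathcal R(\bar x)-\mathcal R(x)-\langle\xi,\bar x-x\rangle$.

**Assumption 1.** The function $\mathcal R:X\to(-\infty,\infty]$ is proper and lower semi-continuous, and for some $\sigma>0$
$$\mathcal R(t\bar x+(1-t)x)+\sigma t(1-t)\|\bar x-x\|^2\le t\mathcal R(\bar x)+(1-t)\mathcal R(x)$$
for all $x,\bar x\in\operatorname{dom}\mathcal R$ and $t\in[0,1]$. Equation (1) has a solution in $\operatorname{dom}\mathcal R$.

Then $x^\dagger$ exists and is unique [12], and $D^\xi_{\mathcal R}(\bar x,x)\ge\sigma\|\bar x-x\|^2$. The conjugate $\mathcal R^*$ is finite and differentiable on $X^*$. Its gradient $\nabla\mathcal R^*(\xi)=\arg\min_x\{\mathcal R(x)-\langle\xi,x\rangle\}$ is Lipschitz continuous with constant $1/(2\sigma)$ [17, corollary 3.5.11].

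**Assumption 2.** Inequality (3) holds with a concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$.

This weak form of a variational source condition is studied in [7]. If $\xi_0+A^*\lambda^\dagger\in\partial\mathcal R(x^\dagger)$, then (3) holds with $\varphi(t)=\|\lambda^\dagger\|t$. Concavity gives
$$\varphi(\delta)\min\{1,t/\delta\}\le\varphi(t)\le\varphi(\delta)(1+t/\delta). \tag{7}$$

For $\lambda\in Y$ let $x(\lambda)=\nabla\mathcal R^*(\xi_0+A^*\lambda)$, and define
$$\Delta(\lambda):=D_{\mathcal R}^{\xi_0+A^*\lambda}(x^\dagger,x(\lambda))=\mathcal R(x^\dagger)+\mathcal R^*(\xi_0+A^*\lambda)-\langle\xi_0,x^\dagger\rangle-\langle\lambda,y\rangle, \tag{8}$$
$$f(\lambda):=\Delta(\lambda)+\langle\lambda,y-y^\delta\rangle. \tag{9}$$
Both functions are convex, $\Delta\ge0$, and $\nabla f(\lambda)=Ax(\lambda)-y^\delta$. Moreover,
$$f(\lambda+v)\le f(\lambda)+\langle\nabla f(\lambda),v\rangle+\frac1{4\sigma}\|A^*v\|^2, \tag{10}$$
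and the same inequality holds for $\Delta$.

The next facts are essentially known, see [5, 9]. We include their short proofs.

**Lemma 2.1.** *Let assumption 1 hold.*

(i) *Assumption 2 holds for some $\varphi$ with $\varphi(t)\to0$ as $t\to0$.*

(ii) *Under assumption 2, for each $\delta>0$ there is $\hat\lambda\in Y$ with $\|\hat\lambda\|\le\varphi(\delta)/\delta$ and $\Delta(\hat\lambda)\le\varphi(\delta)$.*

**Proof.** Write $h=D^{\xi_0}_{\mathcal R}(\cdot,x_0)$.

(i) The function $\varphi_0(t)=\sup\{h(x^\dagger)-h(x):\|Ax-y\|\le t\}$ is nonnegative, bounded, nondecreasing and concave. Choose $z_n$ with $Az_n\to y$ and $h(x^\dagger)-h(z_n)\to\varphi_0(0+)$. Strong convexity at the midpoints $(z_n+z_m)/2$ shows that $(z_n)$ is a Cauchy sequence. Its limit $z$ solves (1) and satisfies $h(z)\le h(x^\dagger)-\varphi_0(0+)$. Hence $\varphi_0(0+)=0$, and we may take $\varphi(t)=\varphi_0(t)+t$.

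(ii) Let $\rho=\varphi(\delta)/\delta$. Since $\rho\|\cdot-y\|$ is continuous, Fenchel–Rockafellar duality holds with an attained dual maximum [17]. Together with (3) and (7) this gives
$$h(x^\dagger)-\varphi(\delta)\le\inf_x\{h(x)+\rho\|Ax-y\|\}=\max_{\|\lambda\|\le\rho}\inf_x\{h(x)-\langle\lambda,Ax-y\rangle\}.$$
By (8), the last infimum equals $h(x^\dagger)-\Delta(\lambda)$. □

## 3. The adaptive momentum method

We use a constant step-size $\alpha>0$ such that
$$L:=\frac{\alpha\|A\|^2}{2\sigma}<\min\Big\{1,\,2-\frac2\tau\Big\}. \tag{11}$$
The caps are written as $\hat\beta_k=1-1/P_k$, where $(P_k)$ is nondecreasing and $P_0>1$.

**Algorithm 1.** Set $\theta_0=\xi_0$, $x_{-1}=x_0$, $m_0=0$ and $\beta_{-1}=\tilde\gamma_0=0$. For $k=0,1,\dots$:

(i) Compute $r_k=Ax_k-y^\delta$. If $\|r_k\|\le\tau\delta$, return $x_k$.

(ii) Set $\theta_{k+1}=\xi_k-\alpha A^*r_k$, $m_{k+1}=\theta_{k+1}-\theta_k$ and
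$$\tilde\gamma_{k+1}=\beta_{k-1}\big(\tilde\gamma_k+\langle m_k,x_k-x_{k-1}\rangle\big)-\alpha(\|r_k\|-\delta)\|r_k\|.$$

(iii) Compute the test value
$$\chi_k=\tilde\gamma_{k+1}+\big\langle m_{k+1},\nabla\mathcal R^*(\theta_{k+1}+\hat\beta_km_{k+1})-x_k\big\rangle.$$
If $\chi_k\le0$, set $\beta_k=\hat\beta_k$. If $\chi_k>0$, $X$ is a Hilbert space and $m_{k+1}\ne0$, set
$$\beta_k=\min\Big\{\max\Big\{0,\frac{\alpha\langle A^*r_k,m_{k+1}\rangle-2\sigma\tilde\gamma_{k+1}}{\|m_{k+1}\|^2}\Big\},\hat\beta_k\Big\}. \tag{12}$$
In all other cases set $\beta_k=0$.

(iv) Set $\xi_{k+1}=\theta_{k+1}+\beta_km_{k+1}$ and $x_{k+1}=\nabla\mathcal R^*(\xi_{k+1})$.

Each step applies $A$ and $A^*$ once and evaluates $\nabla\mathcal R^*$ at most twice.

**Remark 3.1.** The recursion for $\tilde\gamma_k$ and formula (12) are due to Jin [10], who also shows that $\tilde\gamma_{k+1}\ge\langle m_{k+1},x_k-x^\dagger\rangle$. By *Jin's method* we mean [10, algorithm 1] for (1), with his parameters $\eta=0$ and $s=2$. There $X$ is a Hilbert space and no test is made: (12) is used whenever $m_{k+1}\neq0$, and $\beta_k=0$ otherwise. The step-size is
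$$\alpha_k=\min\{c(\|r_k\|-\delta)\|r_k\|/\|A^*r_k\|^2,\ \alpha\},\qquad 0<c<4\sigma.$$
It is constantly equal to $\alpha$ if $\alpha\|A\|^2\le c(1-1/\tau)$, and (11) allows such a choice of $c$.

If $\mathcal R=\frac12\|\cdot\|^2$, algorithm 1 produces the same iterates as Jin's method with constant step-size. Indeed, for $m_{k+1}\neq0$ the inequality $\chi_k\le0$ says that the quotient in (12) is at least $\hat\beta_k$. For $m_{k+1}=0$ it forces $\tilde\gamma_{k+1}=0$, and then the value of $\beta_k$ has no effect.

Multiplying $A$, $y$, $y^\delta$ and $\delta$ by $\sqrt\alpha$, and replacing $\varphi(t)$ by $\varphi(t/\sqrt\alpha)$, leaves the iterates unchanged. *In the proofs of sections 3 and 4 we therefore take $\alpha=1$.* Then $\nabla f$ is Lipschitz continuous with constant $L<1$.

We have $\xi_k=\xi_0+A^*\lambda_k$ and $\theta_k=\xi_0+A^*\zeta_k$, where $\lambda_0=\zeta_0=s_0=0$ and
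$$r_k=\nabla f(\lambda_k),\quad d_k=s_k-r_k,\quad \zeta_{k+1}=\zeta_k+d_k=\lambda_k-r_k,\quad s_{k+1}=\beta_kd_k,\quad\lambda_{k+1}=\zeta_{k+1}+s_{k+1}. \tag{13}$$
In particular $\Delta_k=\Delta(\lambda_k)$ and $m_{k+1}=A^*d_k$. Starting from $\ell_{-1}=\mu_{-1}=0$, put
$$\ell_k=\beta_{k-1}\ell_{k-1}+\|r_k\|,\qquad\mu_k=\beta_{k-1}\mu_{k-1}+1,\qquad\bar\ell_k=\ell_k/P_k .$$
Induction gives $\|d_k\|\le\ell_k$, $1\le\mu_k\le P_k$ and
$$\tilde\gamma_{k+1}=\langle r_k,d_k\rangle+\delta\ell_k,\qquad \chi_k=\langle\nabla f(\zeta_{k+1}+\hat\beta_kd_k),d_k\rangle+\delta\ell_k. \tag{14}$$

**Lemma 3.2.** *Let assumption 1 and (11) hold. For $k<k_\delta$,*
$$f(\lambda_{k+1})+\delta\beta_k\ell_k\le f(\lambda_k)-(1-L/2)\|r_k\|^2. \tag{15}$$
*Moreover, (6) holds with $c_0=1-L/2-1/\tau>0$, and*
$$f(\zeta_{k+1})\le f(\lambda_k),\qquad\Delta(\zeta_{k+1})\le\Delta_k.$$
*In particular $k_\delta<\infty$.*

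**Proof.** By (10), $f(\zeta_{k+1})\le f(\lambda_k)-(1-L/2)\|r_k\|^2$. This is (15) when $\beta_k=0$. If $\chi_k\le0$, then convexity and (14) give $f(\lambda_{k+1})\le f(\zeta_{k+1})-\delta\beta_k\ell_k$, and (15) follows. In the remaining case, (10) and (14) give
$$f(\lambda_{k+1})+\delta\beta_k\ell_k-f(\lambda_k)\le\beta_k\tilde\gamma_{k+1}-\|r_k\|^2+\frac1{4\sigma}\|\beta_km_{k+1}-A^*r_k\|^2 .$$
The value (12) minimizes the right-hand side over $[0,\hat\beta_k]$, so comparison with $0$ proves (15).

Since $\|\lambda_{k+1}-\lambda_k\|\le\beta_k\ell_k+\|r_k\|$ and $\delta<\|r_k\|/\tau$, inequality (6) follows from (9) and (15). The same argument with $\beta_k$ replaced by $0$ gives $\Delta(\zeta_{k+1})\le\Delta_k$. □

Because $\Delta\ge0$ and $1/P_k$ is nonincreasing, summation by parts now yields
$$\sum_{k=i+1}^n\frac{\Delta(\zeta_k)-\Delta(\zeta_{k+1})}{P_k}\le\frac{\Delta_i}{P_i},\qquad 0\le i\le n<k_\delta. \tag{16}$$

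## 4. Convergence analysis

Assumption 1 and (11) are in force throughout this section. By (6), the sum of the squared residuals after step $i$ is at most $\Delta_i/c_0$. We first gain a factor $1/P_i$ in this bound, at the price of terms that involve earlier residuals. We then absorb those terms by a weighted summation.

### 4.1. Residual estimates

In this subsection $C$ depends only on $\tau$ and $L$.

The idea is to split the residual into a slowly varying drift and a fluctuation. The test can reject the momentum only at the expense of the energy of the fluctuation. The drift is supplied by the following lemma.

**Lemma 4.1.** *For each $T>0$ there are maps $F:Y\to\mathbb R$, $p:Y\to Y$ and $S:Y\to[0,\infty)$ with the following properties, where $p=p(\lambda)$ and $S=S(\lambda)$.*

(a) *$F$ is convex, $p\in\partial F(\lambda)$, $\|p\|\le\|\nabla f(\lambda)\|$, and $p(\cdot)$ is Lipschitz continuous with constant $1/(2T)$.*

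(b) *$T\|p\|^2\le f(\lambda)-F(\lambda)\le\frac32T\|\nabla f(\lambda)\|^2$.*

(c) *$f(\lambda-cp)\le f(\lambda)-c(\|p\|^2+S)$ for $0\le c\le2T$.*

(d) *$\|p(\lambda-cp)-p\|\le5c\sqrt S/T$ for $0\le c\le T$.*

**Proof.** Let $f_t(\lambda)=\min_z\{f(z)+\|\lambda-z\|^2/(2t)\}$ be the Moreau envelope, let $z_t$ be the minimizer, and let $p_t=p_t(\lambda)=(\lambda-z_t)/t$. We use the following standard facts [3]. The function $f_t$ is convex, and $p_t=\nabla f(z_t)=\nabla f_t(\lambda)$. The vector $p_t(\lambda)$ is continuous in $t$, is $1/t$-Lipschitz in $\lambda$, and satisfies $\|p_t\|\le\|\nabla f(\lambda)\|$. By convexity, $q_t:=(f(\lambda)-f(z_t))/t$ lies between $\|p_t\|^2$ and $\|\nabla f(\lambda)\|^2$.

Let $\mathbb E$ denote integration over $t>0$ against the probability density $\varrho(t)=t^2\mathrm e^{-t/T}/(2T^3)$. Then
$$\mathbb Et=3T,\qquad\mathbb Et^{-1}=\frac1{2T},\qquad\mathbb Et^{-2}=\frac1{2T^2}.$$
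Define
$$F=\mathbb Ef_t,\qquad p=\mathbb Ep_t,\qquad S=\mathbb Eq_t-\|p\|^2 .$$
Then $S\ge\mathbb E\|p_t-p\|^2$, and (a) follows by averaging.

For (b), we average $\frac t2\|p_t\|^2\le f(\lambda)-f_t(\lambda)\le\frac t2\|\nabla f(\lambda)\|^2$ and use $\|p\|^2\le\mathbb E(t\|p_t\|^2)\,\mathbb Et^{-1}$.

For (c), we apply Jensen's inequality to the convex combination $\lambda-cp=(1-\frac c{2T})\lambda+\mathbb E(\frac ctz_t)$.

For (d), note that $\lambda-cp_{t+c}=z_{t+c}+t\nabla f(z_{t+c})$. Hence $p_t(\lambda-cp_{t+c})=p_{t+c}$, and
$$\|p(\lambda-cp)-p\|\le\mathbb E\Big(\frac ct\|p_{t+c}-p\|\Big)+\|\mathbb Ep_{t+c}-p\|.$$
For $t>c$ we have $\varrho(t-c)/(t-c)\le\mathrm e\,\varrho(t)/t$. By the Cauchy–Schwarz inequality, the first term is therefore at most $\mathrm e\,c\sqrt S/(\sqrt2\,T)$.

The second term equals $\|\mathbb E((h-1)(p_t-p))\|$, where $h(t)=(1-c/t)_+^2\mathrm e^{c/T}$ is the ratio of the shifted density to $\varrho$. Since $-2c/t\le h-1\le2c/T$, we have $\mathbb E(h-1)^2\le6c^2/T^2$. So this term is at most $\sqrt6\,c\sqrt S/T$. Finally, $\mathrm e/\sqrt2+\sqrt6<5$. □

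**Proposition 4.2.** *For $0\le i<n<k_\delta$, algorithm 1 satisfies*
$$\sum_{k=i+1}^n\|r_k\|^2\le C\Big(P_n^2\big(\|r_i\|^2+\bar\ell_i^{\,2}\big)+\frac{\Delta_i}{P_i}\Big).$$

**Proof.** Put $P=P_n$ and apply lemma 4.1 with $T=16P^2$. For $k\le n$ we have $\mu_k\le P$ and $1-\beta_k\ge1/P$. Let $p_k=p(\zeta_k)$, $S_k=S(\zeta_k)$ and $\mu_k'=\mu_k-1$, and define
$$e_k=r_k-p_k,\qquad w_k=s_k+\mu_k'p_k,\qquad u_k=d_k+\mu_kp_k=w_k-e_k,$$
$$B_k=f(\zeta_k)-f(\lambda_k)+\langle r_k,w_k\rangle-\mu_k'\|p_k\|^2 .$$
We drop the index $k\in\{i+1,\dots,n\}$ where no confusion can arise.

Convexity gives $f(\zeta)\ge f(\lambda)-\langle r,s\rangle$. Since $\zeta-\mu'p=\lambda-w$, it also gives $f(\zeta-\mu'p)\ge f(\lambda)-\langle r,w\rangle$. With lemma 4.1(c) we obtain
$$B\ge\mu'\langle e,p\rangle,\qquad B\ge\mu'S\ge0. \tag{17}$$
By lemma 4.1(c) again, the point $\bar z=\zeta-(T+\mu')p=\lambda-w-Tp$ satisfies
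$$f(\bar z)\le f(\lambda)+B-\langle r,w\rangle-T(\|p\|^2+S).$$
For $0<a<T$ and $v\in Y$ we can write
$$\lambda-ap+v=\frac aT\bar z+\Big(1-\frac aT\Big)\Big(\lambda+\frac{v+aw/T}{1-a/T}\Big).$$
Convexity and (10) therefore yield
$$f(\lambda-ap+v)\le f(\lambda)-a(\|p\|^2+S)+\langle r,v\rangle+\frac aTB+\frac{L\|v+aw/T\|^2}{2(1-a/T)}. \tag{18}$$

*Step 1: the energy of the fluctuation.* Take $a=1$ and $v=-e$ in (18), so that the left-hand side is $f(\zeta_{k+1})$. The vector $-e+w/T=-(1-1/T)e+u/T$ has squared norm at most $(1-1/T)\|e\|^2+\|u\|^2/T$. Eliminating $f(\lambda)$ by the definition of $B$, we find
$$f(\zeta_{k+1})\le f(\zeta_k)-\mu\|p\|^2+\langle r,u\rangle-S-\frac B2+\frac L2\|e\|^2+\frac{\|u\|^2}T. \tag{19}$$
We also have
$$F(\zeta_{k+1})\ge F(\zeta_k)+\langle p,u\rangle-\mu\|p\|^2,\qquad 2\langle e,u\rangle=\|w\|^2-\|u\|^2-\|e\|^2,$$
and $S+B/2\ge(\mu S+B)/4$ by (17). Thus $V_k:=f(\zeta_k)-F(\zeta_k)$ satisfies
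$$V_{k+1}+\tfrac12\|u\|^2\le V_k+\tfrac12\|w\|^2-\tfrac14(\mu S+B)-\tfrac{1-L}2\|e\|^2+\tfrac1T\|u\|^2. \tag{20}$$

Since $\zeta_{k+1}=\zeta_k-\mu p+u$, lemma 4.1(a) and (d) give $\|p_{k+1}-p_k\|\le(5\mu\sqrt S+\|u\|/2)/T$. Hence
$$P^3\|p_{k+1}-p_k\|^2\le\frac{\mu S}4+\frac{\|u\|^2}{512P}. \tag{21}$$
Moreover $w_{k+1}=\beta u+\beta\mu(p_{k+1}-p_k)$. By convexity of the squared norm,
$$\|w_{k+1}\|^2\le\beta\|u\|^2+\frac{\mu^2}{1-\beta}\|p_{k+1}-p_k\|^2\le\beta\|u\|^2+P^3\|p_{k+1}-p_k\|^2 .$$
Combining this with (20) and (21), we see that $W_k:=V_k+\frac12\|w_k\|^2\geq0$ satisfies
$$W_{k+1}\le W_k-\tfrac18\mu S-\tfrac14B-\tfrac{1-L}2\|e\|^2-\tfrac{1-\beta}4\|u\|^2 .$$
With $E_k:=\mu_kS_k+B_k+\|e_k\|^2+(1-\beta_k)\|u_k\|^2$, it follows that
$$W_{n+1}+\sum_{k=i+1}^nE_k\le CW_{i+1}\le C\big(P^2\|r_i\|^2+\ell_i^2\big). \tag{22}$$
The last inequality uses lemma 4.1(a) and (b), together with $\|\nabla f(\zeta_{i+1})\|\le2\|r_i\|$ and $\|s_{i+1}\|\le\ell_i$.

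Put $\varepsilon_k:=E_k+\|r_k\|\sqrt{E_k}$. Since $\|p\|\le\|r\|+\sqrt E$, we have $\|p\|\sqrt E\le\varepsilon$.

*Step 2: momentum removed by the test.* Put $Z_k=\mu_k\|p_k\|^2-\delta\ell_k$. The trial point in (14) is
$$z=\lambda-(1+\hat\beta\mu)p+\hat\beta u-e,$$
and $\langle\nabla f(z),d\rangle\le f(z+d)-f(z)$. We bound $f(z)$ from below by $f(\lambda)+\langle r,z-\lambda\rangle$. We bound $f(z+d)$ from above by (18), with $a=1+(1+\hat\beta)\mu\le T/2$ and $v=(1+\hat\beta)u-e$. The result is
$$\chi_k\le-Z_k+(1+\hat\beta\mu)\langle e,p\rangle+\langle r,u\rangle+B+C(\|u\|^2+\|e\|^2).$$
Since $1+\hat\beta\mu\le\mu'+2$, (17) gives $(1+\hat\beta\mu)\langle e,p\rangle\le B+2\|e\|\|p\|$. Multiplication by $\hat\beta-\beta\in[0,1-\beta]$ now yields
$$(\hat\beta_k-\beta_k)Z_k\le C\varepsilon_k-(\hat\beta_k-\beta_k)\chi_k\le C\varepsilon_k, \tag{23}$$
because $\chi_k>0$ whenever $\beta_k<\hat\beta_k$.

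*Step 3: momentum removed by the cap.* By (9), (19) and $\|d_k\|\le\ell_k$,
$$Z_k\le\Delta(\zeta_k)-\Delta(\zeta_{k+1})+\|r\|\|u\|+E_k .$$
We multiply this by $1-\hat\beta_k=1/P_k\le1-\beta_k$, add (23), and use (16). This gives
$$\sum_{k=i+1}^n(1-\beta_k)Z_k\le\frac{\Delta_i}{P_i}+C\sum_{k=i+1}^n\varepsilon_k. \tag{24}$$

*Step 4: momentum supplied by the residuals.* Let $Z_k'=\mu_k'\|p_k\|^2-\delta\beta_{k-1}\ell_{k-1}$. Then
$$Z_k-Z_k'=\|p_k\|^2-\delta\|r_k\|\ge(1-1/\tau)\|r_k\|^2-2\varepsilon_k .$$
By (21) we have $\mu_k\|p_{k+1}-p_k\|\le\sqrt{E_k}$, and so
$$Z_{k+1}'=\beta_kZ_k+\beta_k\mu_k(\|p_{k+1}\|^2-\|p_k\|^2)\ge\beta_kZ_k-2\varepsilon_k .$$
These two inequalities give
$$(1-1/\tau)\|r_k\|^2\le(1-\beta_k)Z_k+Z'_{k+1}-Z'_k+4\varepsilon_k .$$
We sum over $k$. By lemma 4.1(b), $Z'_{n+1}\le P\|p_{n+1}\|^2\le W_{n+1}$. Also $-Z'_{i+1}\le\delta\ell_i\le\ell_i^2$. Using (24), we get
$$\Big(1-\frac1\tau\Big)\sum_{k=i+1}^n\|r_k\|^2\le\frac{\Delta_i}{P_i}+W_{n+1}+\ell_i^2+C\sum_{k=i+1}^n\big(E_k+\|r_k\|\sqrt{E_k}\big).$$
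Young's inequality, (22) and $\ell_i\le P\bar\ell_i$ complete the proof. □

For the quadratic penalty, the factor $P_n^2$ can be replaced by $P_n$.

**Proposition 4.3.** *Let $X$ be a Hilbert space and $\mathcal R=\frac12\|\cdot\|^2$, with $\sigma=\frac12$. Put $M_k=\|A^*d_k\|^2$. Then for $0\le i<n<k_\delta$,*
$$\sum_{k=i+1}^n(\|r_k\|^2+M_k)\le C\Big(P_n\big(\|r_i\|^2+M_i+\bar\ell_i^{\,2}\big)+\frac{\Delta_i}{P_i}\Big).$$

**Proof.** Here $f$ is quadratic with Hessian $H=AA^*$, and $\|H\|=L<1$. Let $\mathcal E_k=\|(I-H)r_k\|^2+M_k$. Expanding $M_k=\langle H(s_k-r_k),s_k-r_k\rangle$ and using $H^2\le H$, we find
$$\mathcal E_k\le\|r_k-Hs_k\|^2+\langle Hs_k,s_k\rangle .$$
For $k\ge1$ we have $r_k-Hs_k=(I-H)r_{k-1}$. Therefore
$$\mathcal E_0\le\|r_0\|^2,\qquad\mathcal E_k\le\mathcal E_{k-1}-(1-\beta_{k-1}^2)M_{k-1}. \tag{25}$$
It follows that
$$\sum_{k=i}^nM_k\le P_n\mathcal E_i,\qquad \max_{i\le k\le n}\|r_k\|\le C\sqrt{\mathcal E_i},\qquad\ell_n\le\ell_i+CP_n\sqrt{\mathcal E_i}. \tag{26}$$

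Now put $Z_k=-\tilde\gamma_{k+1}$ and $\varepsilon_k=M_k+\|r_k\|\sqrt{M_k}$. For $\beta\in[0,1]$ we have $|\langle H(\beta d_k-r_k),d_k\rangle|\le\varepsilon_k$. Thus $\chi_k\le-Z_k+\varepsilon_k$, and $\beta_k<\hat\beta_k$ implies $Z_k\le\varepsilon_k$. Convexity at $\zeta_{k+1}$ and (9) give $Z_k\le\Delta(\zeta_k)-\Delta(\zeta_{k+1})+\varepsilon_k$. Hence
$$(1-\beta_k)Z_k\le\varepsilon_k+\big(\Delta(\zeta_k)-\Delta(\zeta_{k+1})\big)/P_k .$$
The recursion for $\tilde\gamma_k$ gives
$$(1-1/\tau)\|r_k\|^2\le Z_k-\beta_{k-1}Z_{k-1}+\varepsilon_{k-1}.$$
Summing and using (16), we obtain
$$\Big(1-\frac1\tau\Big)\sum_{k=i+1}^n\|r_k\|^2\le|Z_n|+|Z_i|+\frac{\Delta_i}{P_i}+2\sum_{k=i}^{n-1}\varepsilon_k .$$
By (14), $|Z_k|\le2\|r_k\|\ell_k$. The claim follows from Young's inequality, (26) and $\mathcal E_i\le\|r_i\|^2+M_i$. □

### 4.2. A weighted inequality

From now on the caps are given by
$$\hat\beta_k=1-1/P_k,\qquad P_k=Q_k^{\vartheta},\qquad Q_k=2+\kappa k. \tag{27}$$
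We take $\vartheta=1/2$ for general penalties and $\vartheta=1$ in the setting of proposition 4.3. Let $\Gamma_k=\|r_k\|^2$ in the first case and $\Gamma_k=\|r_k\|^2+M_k$ in the second. Both propositions then read
$$\sum_{k=i+1}^n\Gamma_k\le C\Big(Q_n\big(\Gamma_i+\bar\ell_i^{\,2}\big)+\frac{\Delta_i}{P_i}\Big), \tag{28}$$
with $C$ independent of $\kappa$.

**Lemma 4.4.** *For each $b\ge1$ there is $\kappa_0=\kappa_0(\tau,L,b)\in(0,1/8]$ such that, for $0<\kappa\le\kappa_0$ and $N<k_\delta$,*
$$\sum_{k=0}^N(k+1)^b\|r_k\|^2\le C\sum_{k=0}^N(k+1)^{b-1-\vartheta}\Delta_k, \tag{29}$$
*where $C=C(\tau,L,b,\kappa)$.*

**Proof.** With $\bar\ell_{-1}=0$ we have $\bar\ell_k\le(1-1/P_k)\bar\ell_{k-1}+\|r_k\|/P_k$. By convexity,
$$P_k\bar\ell_k^{\,2}\le(P_k-1)\bar\ell_{k-1}^{\,2}+\|r_k\|^2.$$
If $(b+1)\kappa\le1/2$, the mean value theorem gives
$$Q_k^bP_k-Q_{k+1}^b(P_{k+1}-1)\ge(1-(b+1)\kappa)Q_{k+1}^b\ge\tfrac12Q_k^b .$$
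Multiplying the former inequality by $Q_k^b$ and summing, we obtain
$$\sum_{k\le N}Q_k^b\bar\ell_k^{\,2}\le2\sum_{k\le N}Q_k^b\Gamma_k.$$

Next use (28) with $n=\min\{2i,N\}$, multiply by $Q_i^{b-1}$ and sum over $i$. A given $k\le N$ occurs on the left for $\lfloor k/2\rfloor$ indices $i$, and each of them has $Q_i\ge Q_k/2$. Since $Q_n\le2Q_i$, we find
$$\sum_{k\le N}(k-1)Q_k^{b-1}\Gamma_k\le C_1\sum_{k\le N}\big((2+\kappa k)Q_k^{b-1}\Gamma_k+Q_k^{b-1-\vartheta}\Delta_k\big),$$
where $C_1=C_1(\tau,L,b)$.

Require also $C_1\kappa\le1/2$, and move the terms containing $\Gamma_k$ to the left. For $k\ge8C_1+5$, the coefficient of $Q_k^{b-1}\Gamma_k$ is then at least $(k+1)/4$. For the remaining indices, (6) gives $\Gamma_k\le2\ell_k^2\le2(k+1)\Delta_0/c_0$, so they contribute at most $C\Delta_0$. Since $\kappa(k+1)\le Q_k\le2(k+1)$, inequality (29) follows. □

The next lemma shows that it suffices to control the error by the residual during an initial phase.

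**Lemma 4.5.** *Let $0<q<2$, and let (29) hold with $b=2(1+\vartheta)/(2-q)$. Let $\epsilon>0$ and $K=(\epsilon/\delta^2)^{1/(1+\vartheta)}$. Suppose that*
$$\Delta_k\le C\epsilon\max\{1,\|r_k\|/\delta\}^q\qquad\text{for }k\le\min\{k_\delta,K\}. \tag{30}$$
*Then $\Delta_{k_\delta}\le C'\epsilon$ and $k_\delta\le C'K$, where $C'$ depends only on $\tau$, $q$ and the constants in (29) and (30).*

**Proof.** If $k_\delta\le K$, we use (30) with $k=k_\delta$. Otherwise let $N=\lfloor K\rfloor<k_\delta$, and put
$$U=\sum_{k\le N}(k+1)^b\frac{\|r_k\|^2}{\delta^2},\qquad V=\sum_{k\le N}(k+1)^{bq/2}\frac{\|r_k\|^q}{\delta^q}.$$
Since $b-1-\vartheta=bq/2$, inequalities (29) and (30) give $U\le CK^{b(1-q/2)}V$. Hölder's inequality gives $V\le U^{q/2}(N+1)^{1-q/2}$. Hence
$$U\le CK^b(N+1)\le C(N+1)^{b+1},\qquad V\le CK^{bq/2}(N+1)\le Ck_\delta^{\,b-\vartheta}.$$
The first bound shows that $\|r_k\|\le C\delta$ for some $k\le N$. By (30) and (6), we then have $\Delta_k\le C\epsilon$ for $N\le k\le k_\delta$. Finally, (29) with upper index $k_\delta-1$ yields
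$$\delta^2k_\delta^{\,b+1}\le C\epsilon V+C\epsilon k_\delta^{\,b-\vartheta}\le C\epsilon k_\delta^{\,b-\vartheta},$$
that is, $k_\delta\le CK$. □

### 4.3. Convergence rates and the number of iterations

We now verify (30) for general penalties. The backward weights $t_k$ below are of the kind used in [1].

**Lemma 4.6.** *Let assumption 2 hold, and let $\vartheta=1/2$ and $\kappa\le1/8$. Then (30) holds with $q=1$, $\epsilon=\varphi(\delta)$ and an absolute constant $C$.*

**Proof.** Let $\rho=\varphi(\delta)/\delta$ and take $\hat\lambda$ from lemma 2.1. Let $R$ be the maximum of $\|\lambda_k-\hat\lambda\|$ over $k\le\min\{k_\delta,K\}$, attained at $k=n$. By convexity,
$$\Delta_k\le\Delta(\hat\lambda)+(\|r_k\|+\delta)\|\lambda_k-\hat\lambda\|. \tag{31}$$
It therefore suffices to show $R\le C\rho$. This is clear if $n=0$. If $n\ge1$, then $1\le n^{3/2}\le\rho/\delta$.

Put $t_n=1$, and $t_k=1+\beta_kt_{k+1}$ for $k<n$. Since $P_{k+1}-P_k\le1/2$, backward induction gives $1\le t_k\le2P_k$. The points $z_k=\lambda_k+(t_k-1)s_k$ satisfy
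$$z_0=0,\qquad z_n=\lambda_n,\qquad z_{k+1}=z_k-t_kr_k.$$

Let $\eta=\delta(\rho+R)$, $g_k=f(\lambda_k)-f(\hat\lambda)+\eta$ and $g_{-1}=g_0$. By (9) and lemma 3.2, the $g_k$ with $k\le n$ are nonnegative and nonincreasing. Convexity and lemma 3.2 also give
$$\langle r_k,\lambda_k-\hat\lambda\rangle\ge g_k-\eta,\qquad-\langle r_k,s_k\rangle\le g_{k-1}-g_k,\qquad\tfrac12\|r_k\|^2\le g_k-g_{k+1}.$$
As $t_k^2\le4Q_k$, we obtain for $k<n$
$$\tfrac12\|z_{k+1}-\hat\lambda\|^2-\tfrac12\|z_k-\hat\lambda\|^2\le t_k\eta-t_kg_k+4Q_k(g_{k-1}-g_{k+1}).$$
Summation by parts bounds the sum of the last terms by $20g_0+8\kappa\sum_{k<n}g_k$. Since $8\kappa\le1\le t_k$ and $\sum_{k<n}t_k\le4n^{3/2}\le4\rho/\delta$, we arrive at
$$\tfrac12R^2\le\tfrac12\rho^2+4\rho(\rho+R)+20g_0 .$$

It remains to bound $g_0$. From $\Delta\ge0$ and (10) we get $\|\nabla\Delta(\hat\lambda)\|^2\le2\Delta(\hat\lambda)$, and then $\Delta(0)\le2\varphi(\delta)+\rho^2$. Because $\delta\le\rho$, this gives
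$$g_0\le\Delta(0)+\delta\rho+\eta\le C\rho(\rho+R).$$
Hence $R^2\le C\rho(\rho+R)$, and so $R\le C\rho$. □

**Theorem 4.7.** *Let assumption 1 and (11) hold. There is $\kappa_0=\kappa_0(\tau,L)>0$ such that algorithm 1 with*
$$\hat\beta_k=1-(2+\kappa k)^{-1/2},\qquad0<\kappa\le\kappa_0,$$
*has the following properties.*

(i) *Under assumption 2, for all $\delta>0$,*
$$\sigma\|x_{k_\delta}-x^\dagger\|^2\le D^{\xi_{k_\delta}}_{\mathcal R}(x^\dagger,x_{k_\delta})\le C\varphi(\delta),\qquad k_\delta\le C\Big(\frac{\varphi(\delta)}{\delta^2}\Big)^{2/3},$$
*where $C$ depends only on $\tau$, $L$, $\alpha$ and $\kappa$.*

(ii) *Without any source condition, $x_{k_\delta}\to x^\dagger$ and $k_\delta=o(\delta^{-4/3})$ as $\delta\to0$.*

**Proof.** For (i), combine lemma 4.4 with $b=3$, lemma 4.6, and lemma 4.5 with $q=1$. Part (ii) follows from (i) and lemma 2.1(i). □

For smooth penalties the test can be omitted.

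**Corollary 4.8.** *Suppose in addition that $X$ is a Hilbert space and that $\mathcal R$ has a Lipschitz continuous gradient on $X$, with constant $L_{\mathcal R}$. Then theorem 4.7 holds for Jin's method with constant step-size $\alpha$, where $\kappa_0$ and $C$ also depend on $L_{\mathcal R}$ and $\sigma$.*

**Proof.** Lemma 3.2 covers the choice (12). Apart from that lemma, the test entered the proof of theorem 4.7 only through the last inequality of (23). So it suffices to show $-(\hat\beta_k-\beta_k)\chi_k\le C\varepsilon_k$, in the notation of proposition 4.2.

The Bregman distance of $\mathcal R^*$ between $\xi$ and $\xi'$ is at least $\|\xi-\xi'\|^2/(2L_{\mathcal R})$. In lemma 4.1 we therefore have $q_t-\|p_t\|^2\ge t\|A^*p_t\|^2/(2L_{\mathcal R})$. Averaging gives $S\ge T\|A^*p\|^2/L_{\mathcal R}$. Since $m_{k+1}=A^*u_k-\mu_kA^*p_k$, it follows that
$$(1-\beta_k)\|m_{k+1}\|^2\le CE_k.$$
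If $\beta_k<\hat\beta_k$, then $2\sigma\tilde\gamma_{k+1}\ge\langle A^*r_k,m_{k+1}\rangle-\|m_{k+1}\|^2$. By remark 3.1 this also holds when $m_{k+1}=0$. The Lipschitz continuity of $\nabla\mathcal R^*$ then gives
$$-\chi_k\le\sigma^{-1}\|m_{k+1}\|(\|m_{k+1}\|+\|A^*r_k\|).$$
The last two displays yield the required bound. □

**Theorem 4.9.** *Let $X$ be a Hilbert space, let $\mathcal R=\frac12\|\cdot\|^2$ with $\sigma=\frac12$, let (1) be solvable, and let $\nu>0$. Consider Jin's method with a constant step-size satisfying (11). There is $\kappa_0=\kappa_0(\tau,L,\nu)>0$ such that for*
$$\hat\beta_k=1-(2+\kappa k)^{-1},\qquad0<\kappa\le\kappa_0,$$
*the following statements hold with $C=C(\tau,L,\alpha,\kappa,\nu)$.*

(i) *Under assumption 2,*
$$\|x_{k_\delta}-x^\dagger\|^2\le C\varphi(\delta),\qquad k_\delta\le C\Big(\frac{\varphi(\delta)}{\delta^2}\Big)^{1/2}.$$
*In particular, $x_{k_\delta}\to x^\dagger$ and $k_\delta=o(\delta^{-1})$ as $\delta\to0$, without any source condition.*

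(ii) *If $x^\dagger-x_0=(A^*A)^\nu\omega$ with $\omega\neq0$, then*
$$\|x_{k_\delta}-x^\dagger\|\le C\|\omega\|^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}},\qquad k_\delta\le C\big(\|\omega\|/\delta\big)^{\frac1{2\nu+1}} .$$

**Proof.** By remark 3.1 we may work with algorithm 1. By lemmas 4.4 and 4.5 with $\vartheta=1$, it suffices to verify (30).

Regard the computed $\beta_k$ as fixed numbers. Then (13) is linear in $r_0$, so that
$$\lambda_k=-\psi_k(H)r_0,\qquad r_k=\pi_k(H)r_0,$$
where $H=AA^*$, $\psi_k$ is a polynomial and $\pi_k(t)=1-t\psi_k(t)$. The derivation of (25) is valid for any coefficients in $[0,1]$, and also when $H$ is replaced by a number $t\in[0,L]$. Hence $|\pi_k|\le1/(1-L)$ on $[0,L]$. Summing the increments in (13) gives $|\psi_k(t)|\le Ck^2$. Consequently $t\psi_k(t)^2\le Ck^2$ on $[0,L]$.

(i) Take $q=1$ and $\epsilon=\varphi(\delta)$. By lemma 2.1, $x^\dagger-x_0=A^*\hat\lambda+v$ with $\|\hat\lambda\|\le\epsilon/\delta$ and $\|v\|^2\le2\epsilon$. Thus
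$$\lambda_k-\hat\lambda=-\pi_k(H)\hat\lambda+\psi_k(H)(Av+y^\delta-y).$$
For $k\le K=\sqrt\epsilon/\delta$, the norm of this vector is at most $C(\epsilon/\delta+k\sqrt\epsilon+k^2\delta)\le C\epsilon/\delta$. Now (31) gives (30).

(ii) Take $q=4\nu/(2\nu+1)$ and $\epsilon=(\|\omega\|\delta^{2\nu})^{2/(2\nu+1)}$. With $v_k=\pi_k(A^*A)(x_0-x^\dagger)$ we have
$$x_k-x^\dagger=v_k+A^*\psi_k(H)(y^\delta-y),\qquad Av_k=r_k+\pi_k(H)(y^\delta-y).$$
We use the interpolation inequality [4]
$$\|(A^*A)^\nu z\|\le\|z\|^{\frac1{2\nu+1}}\|A(A^*A)^\nu z\|^{\frac{2\nu}{2\nu+1}}$$
with $z=\pi_k(A^*A)\omega$. It gives
$$\|x_k-x^\dagger\|\le C\|\omega\|^{\frac1{2\nu+1}}(\|r_k\|+\delta)^{\frac{2\nu}{2\nu+1}}+Ck\delta .$$
Since $k\delta\le\sqrt\epsilon$ for $k\le K$, this is (30). □

## 5. Lower bounds

We now show that the exponent $2/3$ is a consequence of the descent property (6), and not of our particular test, caps or constant step-size. Both examples use a nonnegativity constraint:
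$$X=Y=\mathbb R^n,\qquad A=I,\qquad\mathcal R(x)=\tfrac12\|x\|^2+\iota_{\{x\ge0\}}(x),\qquad x_0=0,\qquad y^\delta=y. \tag{32}$$
Here $\iota$ is the indicator function, $\sigma=1/2$ and $\nabla\mathcal R^*(\xi)=\xi_+$. Any $\xi_0\le0$ belongs to $\partial\mathcal R(0)$. The obstruction thus comes from the penalty and not from the operator.

**Theorem 5.1.** *Let $\tau>1$, $c_0>0$ and $\bar\alpha\ge1$. There is $c=c(\tau,c_0,\bar\alpha)>0$ with the following property. Let $\varphi$ be a function as in assumption 2, and let $\delta>0$ satisfy $\varphi(\delta)\ge8\tau^2\delta^2$. Then there is a problem (32) satisfying assumptions 1 and 2 on which every sequence of the form (4) or (5) with $\alpha_k\in[0,\bar\alpha]$, $\beta_k\in[0,1]$ and property (6) has*
$$k_\delta\ge c\Big(\frac{\varphi(\delta)}{\delta^2}\Big)^{2/3}.$$
*For (4), the same holds if $\Delta_k$ in (6) is replaced by $D^{\theta_k}_{\mathcal R}(x^\dagger,\nabla\mathcal R^*(\theta_k))$.*

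**Proof.** Let $n=\lfloor(\varphi(\delta)/(8\tau^2\delta^2))^{1/3}\rfloor\ge1$ and $h=2\tau\delta/\sqrt n$. Put
$$y=x^\dagger=h(1,\dots,1),\qquad\xi_0=-hn^2(1,2,\dots,n).$$
The left-hand side of (3) is at most $D^{\xi_0}_{\mathcal R}(x^\dagger,0)\le2h^2n^4=8\tau^2\delta^2n^3$. By convexity it is also at most $\|x^\dagger-\xi_0\|\|x-y\|\le4\tau\delta n^3\|x-y\|$. So (3) follows from (7).

The iterations and (6) are homogeneous. We may therefore normalize $h=1$, so that $\tau\delta=\sqrt n/2$.

*Step 1: comparison with a free coordinate.* Both iterations can be written as
$$\xi_{k+1}=\xi_k-\alpha_kr_k+s_{k+1},\qquad s_{k+1}=\beta_k(s_k-\alpha_{k'}r_{k'}),\qquad s_0=0 .$$
Here $k'=k$ for (4), while $k'=k-1$ and $\alpha_{-1}=0$ for (5). Define numbers $v_k$ and $T_k$ by $v_0=T_0=0$ and
$$v_{k+1}=\beta_k(v_k+\alpha_{k'}),\qquad T_{k+1}=T_k+\alpha_k+v_{k+1}.$$
Then $T_k$ is nondecreasing and $0\le v_{k+1}\le v_k+\bar\alpha$.

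The components of the residual satisfy $r_{k,j}=(\xi_{k,j})_+-1\ge-1$. By induction, $s_{k,j}\le v_k$ for all $j$. Also by induction,
$$\xi_{k,j}=T_k-jn^2\quad\text{and}\quad s_{k,j}=v_k\qquad\text{if }T_i\le jn^2\text{ for all }i<k. \tag{33}$$
If $T_k\le n^3/2$, then $r_{k,j}=-1$ for all $j\ge n/2$, and hence $\|r_k\|>\tau\delta$. Since $k_\delta<\infty$ by (6), there is a first index $N\le k_\delta$ with $T_N>n^3/2$.

We claim that $v_k\le\Lambda n$ for all $k\le N$, if $\Lambda=\Lambda(c_0,\bar\alpha)\ge8\bar\alpha$ is large enough. The claim gives $n^3/2<T_N\le2\Lambda nN$. Hence $k_\delta\ge n^2/(4\Lambda)$, which proves the theorem.

Suppose that the claim fails, and let $k_*\le N$ be the first index with $v_{k_*}>\Lambda n$. Below, $C$ depends only on $c_0$ and $\bar\alpha$.

*Step 2: descent keeps the positive parts small.* Let $\eta_k=\xi_k$ or $\eta_k=\theta_k$, according to the version of (6) that is assumed, and let $\Pi_k=\frac12\|(\eta_k)_+\|^2$. The corresponding Bregman distance is $\Pi_k-\sum_j\eta_{k,j}+n/2$. For $k<k_*$, each component of $\eta_{k+1}-\eta_k$ is at most $\Lambda n+2\bar\alpha\le2\Lambda n$. Thus (6) gives
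$$\Pi_{k+1}+c_0\|r_k\|^2\le\Pi_k+2\Lambda n^2,\qquad k<k_*. \tag{34}$$
We have $\|(\xi_k)_+\|\le\|r_k\|+\sqrt n$, and for (4) also $\theta_{k+1,j}\le\xi_{k,j}+\bar\alpha$. In either case, therefore,
$$\min\{\Pi_k,\Pi_{k+1}\}\le C(\|r_k\|^2+n).$$
If $c_0\|r_k\|^2\ge2\Lambda n^2$, then $\Pi_{k+1}\le\Pi_k$ by (34). Otherwise
$$\Pi_{k+1}\le\min\{\Pi_k,\Pi_{k+1}\}+2\Lambda n^2\le C\Lambda n^2.$$
As $\Pi_0=0$, we conclude that $\Pi_k\le C\Lambda n^2$ for $k\le k_*$. By (34) again,
$$\xi_{k,j}\le\|r_k\|+1\le C\sqrt\Lambda\,n\qquad\text{for }k<k_*\text{ and all }j. \tag{35}$$

*Step 3: a fast coordinate violates (35).* Let $m=\lfloor\Lambda n/(2\bar\alpha)\rfloor\ge4n$. Since $v_k$ grows by at most $\bar\alpha$ per step, we have $k_*>m$ and $v_k\ge\Lambda n/2$ for $k_*-m\le k\le k_*$. Hence
$$T_{k_*-2}-T_{k_*-m}\ge(m-2)\Lambda n/2>n^2 .$$
Also $T_{k_*-2}\le n^3/2$. So there are $j\in\{1,\dots,n\}$ and $k$ with $k_*-m<k\le k_*-2$ such that $T_{k-1}\le jn^2<T_k$.

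By (33), $\xi_{k,j}>0$, $s_{k,j}=v_k$ and $r_{k-1,j}=-1$. For both iterations it follows that $s_{k+1,j}\ge v_{k+1}-\bar\alpha\xi_{k,j}$, and hence $\xi_{k+1,j}\ge v_{k+1}-2\bar\alpha\xi_{k,j}$. With (35) we obtain
$$\Lambda n/2\le\xi_{k+1,j}+2\bar\alpha\xi_{k,j}\le C\sqrt\Lambda\,n .$$
This is false for large $\Lambda$, so the claim holds. □

Theorem 5.1 applies to algorithm 1, so the iteration count in theorem 4.7(i) is sharp up to a constant in the worst case. It also applies to the methods of [10, 11, 18] with their adaptive step-sizes, provided the momentum coefficients do not exceed one.

Finally, we show that the test in algorithm 1 cannot be dropped for nonsmooth penalties.

**Proposition 5.2.** *Let $\varphi$ be a function as in assumption 2, and let $\varphi(\delta)\ge8\tau^2\delta^2$. There is a problem (32) with $n=1$, satisfying assumptions 1 and 2, on which Jin's method has*
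$$k_\delta\ge\frac{\varphi(\delta)}{16\tau^2\delta^2}$$
*for any caps and any step-size parameters as in remark 3.1.*

**Proof.** Take $y=2\tau\delta$ and $\xi_0=y-\varphi(\delta)/y$, so that $\xi_0\le-\varphi(\delta)/(2y)$. The left-hand side of (3) is at most $(y-\xi_0)\min\{y,|x-y|\}$. Thus (3) follows from (7).

As long as $\xi_k\le0$, we have $x_k=0$, $r_k=-y$ and $m_{k+1}>0$, and the iteration does not stop. By remark 3.1, $\tilde\gamma_{k+1}\ge-ym_{k+1}$ and $\alpha_k<2$. Formula (12), with $\alpha_k$ in place of $\alpha$, then gives $\beta_km_{k+1}\le(1-\alpha_k)_+\,y$. Hence $\xi_{k+1}-\xi_k\le2y$, and $k_\delta\ge|\xi_0|/(2y)\ge\varphi(\delta)/(4y^2)$. □

**Remark 5.3.** The problems in this section depend on $\delta$, so the lower bounds concern the worst case over the class defined by (3). The upper bounds are proved for constant step-sizes and small $\kappa$ only, and we have not optimized $\kappa_0$. They make no assertion about variable step-sizes or nonlinear operators.
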